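\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}

\title{Sharp Stability of the Kullback--Leibler Characterization\\ in Perron--Frobenius Operator Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang et al.\ (2026) proved that the Kullback--Leibler (KL) divergence is, up to scale, the only separable $C^2$ divergence that is consistent with conditional training and invariant under changes of coordinates. We remove separability and smoothness, and we relax exact invariance to invariance up to a factor $K$. Let $D$ be any consistent discrepancy between positive continuous densities on $\R^n$, $n\ge1$, that is finite when the density ratio is bounded. If no diffeomorphism changes $D$ by more than a factor $K$, then $K^{-1}c\KL\le D\le Kc\KL$ for some $c\ge0$. The ratio $K^2$ between the two bounds is optimal. No continuity or measurability of $D$ is assumed, and the case $K=1$ characterizes KL among all such discrepancies. The proof uses posterior matching, a coding scheme from feedback communication.
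\end{abstract}

\section{Introduction}

Flow matching and generator matching fit a marginal object by regressing on conditional ones (Lipman et al., 2022; Holderrieth et al., 2024). This works because the conditional and marginal losses differ by a constant. In finite dimension, properties of this kind characterize Bregman divergences (Banerjee et al., 2005; Chodrow, 2025). Perron--Frobenius operator matching (Zhang et al., 2026) applies the same principle to whole densities, and asks in addition that the loss not depend on coordinates. Theorem 2 of that paper shows that these two requirements force a multiple of KL, provided that the loss has the form $\int\delta(\rho(x),\sigma(x))\,dx$ with $\delta\in C^2$.

Related uniqueness theorems rest on other structural assumptions. KL is the only Bregman divergence that is also an $f$-divergence (Csisz\'ar, 1991; Amari, 2009). On a finite alphabet with at least three letters, it is the only Bregman divergence, separable or not, that is invariant under sufficient transformations (Jiao et al., 2014; Harremo\"es, 2017). Those transformations merge and split letters, which no change of coordinates can do. Merging also enters the axioms of Caplin et al.\ (2022) and Tr\'esor et al.\ (2026). For diffeomorphisms alone, Bauer et al.\ (2016) showed that on a closed manifold of dimension at least two, every smooth invariant metric on probability densities is a multiple of the Fisher--Rao metric. Applied to the Hessian, this identifies the smooth invariant Bregman divergences in that setting. Their theorem fails in dimension one. Finally, Painsky and Wornell (2018) bound certain Bregman divergences on finite alphabets from above by a multiple of KL.

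These results leave two questions. Do the two requirements determine the loss when nothing is assumed about its form or regularity? And what remains true if the loss depends on the coordinates, but only by a bounded factor? We answer both, in every dimension. We show that (i) a consistent loss that is invariant up to a factor $K$ lies within a factor $K$ of a multiple of KL, and (ii) this factor cannot be improved. To our knowledge, (i) is new for every $K\ge1$.

Section~\ref{prel} fixes notation and collects facts about transporting densities. Section~\ref{main} proves the stability theorem and its sharpness, and draws consequences for operator matching. Section~\ref{concl} lists what remains open.

\section{Preliminaries}\label{prel}

\subsection{Densities and Discrepancies}

A \emph{weight} is a positive, continuous, integrable function on $\R^n$, and $\cD$ is the set of weights of mass one. We write $u\lesssim v$ if $u/v$ is bounded, and $u\asymp v$ if also $v\lesssim u$. By a partition of unity, every weight is within a ratio $1\pm\eta$ of a smooth weight, for any $\eta>0$. Every sequence of weights $\nu_k$ has an upper bound for $\lesssim$, namely $\sum_k2^{-k}\nu_k/(1+\max_{|x|\le k}\nu_k)$.

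A \emph{discrepancy} is any function $D\colon\cD\times\cD\to[0,\infty]$ with $D(\sigma\|\sigma)=0$. As is usual for scoring rules (Ovcharov, 2015), we extend it to weights by
\[
D(u\|v)=\|u\|_1\,D\bigl(u/\|u\|_1\,\big\|\,v/\|v\|_1\bigr).
\]
We extend $\KL(\rho\|\sigma)=\int\rho\log(\rho/\sigma)$ in the same way. We write $|A|$ for Lebesgue measure and set $0\cdot\infty=0$.

\subsection{Transport by Diffeomorphisms}

Diffeomorphisms are $C^\infty$, and $T_\#$ denotes push-forward. Let $\Omega=(0,1)^n$. For an open cube $Q\subseteq\Omega$, let $\cS(Q)$ be the set of positive probability densities $v$ on $\Omega$ with $v-1\in C_c^\infty(Q)$. We use four facts.

\textbf{(T1)} Every $v\in\cS(Q)$ equals $T_\#1$ for a diffeomorphism $T$ compactly supported in $Q$. This is the argument of Moser (1965): write $v-1=-\operatorname{div}\xi$ with $\xi$ compactly supported in $Q$, and flow along $\xi/(1+t(v-1))$ for $0\le t\le1$.

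\textbf{(T2)} Two smooth positive volume forms with the same finite total volume on a connected oriented noncompact manifold are related by a diffeomorphism (Greene and Shiohama, 1979). Hence any smooth element of $\cD$ can be carried to any other, and also to the density $1$ on $\Omega$.

\textbf{(T3)} Let $n\ge2$, and let $f,f'$ be simple functions on $\Omega$ with the same distribution. Then $\|f'\circ S-f\|_1$ can be made arbitrarily small by a compactly supported, volume-preserving diffeomorphism $S$. This is a case of the approximation theorem of Brenier and Gangbo (2003), and it has a short proof. Up to a small $L^1$ error, $f$ and $f'$ are constant on the cells of a fine grid and differ by a permutation of cells. So it suffices to exchange two adjacent cells up to a small set. Their union is a planar rectangle times a box. An area-preserving map $(x,y)\mapsto(a(x),y/a'(x))$ with $a$ odd takes the centered rectangle to a disc, and its halves to half-discs. Rotate the disc by an angle that depends smoothly on the radius and the remaining coordinates, vanishes near the boundary, and equals $\pi$ off a small set.

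\textbf{(T4)} Every bounded probability density $u$ on $\Omega$ is an $L^1$ limit of densities $u_k\in\cS(\Omega)$ with $\inf u\le u_k\le\sup u$. The convergence is also pointwise if $u$ is continuous. To construct $u_k-1$, contract $u-1$ slightly toward the center of the cube, extend by zero, mollify, and multiply by $1-1/k$.

\section{Consistent Discrepancies of Bounded Distortion}\label{main}

\subsection{Why Bounded Distortion?}

We consider three properties of a discrepancy $D$.

\textbf{(P0)} \emph{Finiteness.} $D(\rho\|\sigma)<\infty$ whenever $\rho\lesssim\sigma$.

\textbf{(P1)} \emph{Consistency.} For every finite or countable mixture $\bar\rho=\sum_jp_j\rho_j$ with $\rho_j,\bar\rho\in\cD$, there is $C\in[0,\infty]$ such that
\[
\sum_jp_jD(\rho_j\|\sigma)=D(\bar\rho\|\sigma)+C\qquad\text{for all }\sigma\in\cD .
\]

\textbf{(P2$_K$)} \emph{Distortion at most $K$}, where $K\ge1$. For all $\rho,\sigma\in\cD$ and every diffeomorphism $T$ of $\R^n$,
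\[
D(T_\#\rho\|T_\#\sigma)\le K\,D(\rho\|\sigma).
\]

Property (P1) is the first requirement of Zhang et al.\ (2026), restricted to discrete data laws. Property (P2$_1$) is their second requirement. Natural losses satisfy (P2$_K$) only for some $K>1$. One example is the spatially weighted loss $\int w\,(\rho\log(\rho/\sigma)-\rho+\sigma)$ with nonconstant $1\le w\le K$. Another, by Pinsker's inequality, is KL plus a squared maximum mean discrepancy with a bounded kernel.

Taking $\sigma=\bar\rho$ identifies the constant in (P1). For weights $u=\sum_ju_j$ and $v$, the property then reads
\begin{equation}\label{chain}
\sum_jD(u_j\|v)=D(u\|v)+J(u_1,u_2,\dots),\qquad J(u_1,u_2,\dots):=\sum_jD(u_j\|u).
\end{equation}
Thus $D(\cdot\|v)$ is homogeneous and countably subadditive, and in particular convex. We call $J$ the \emph{gap}. Under (P2$_K$), a diffeomorphism changes it by at most a factor $K$ in either direction. The gap of KL is denoted by $I$. If $u$ has mass one and $p_j=\|u_j\|_1$, then $I\le\sum_jp_j\log(1/p_j)$, because $u_j\le u$.

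\subsection{Stability of the KL Characterization}

\begin{theorem}[Bounded distortion forces equivalence with KL]\label{thm:main}
Let $n\ge1$, and let $D$ be a discrepancy satisfying \textup{(P0)}, \textup{(P1)} and \textup{(P2$_K$)}. Then there is $c\in[0,\infty)$ such that
\begin{equation}\label{sandwich}
\frac cK\,\KL(\rho\|\sigma)\le D(\rho\|\sigma)\le Kc\,\KL(\rho\|\sigma)
\end{equation}
for all $\rho,\sigma\in\cD$. In particular, a discrepancy satisfies \textup{(P0)}, \textup{(P1)} and \textup{(P2$_1$)} if and only if it equals $c\KL$ for some $c\ge0$.
\end{theorem}

The proof reads the gap as the cost of a noisy observation of a random point, as in the theory of information costs (Caplin et al., 2022). A fixed observation, repeated in suitably changed coordinates, locates the point at a rate equal to its mutual information. This is the posterior matching scheme of Horstein (1963) and Shayevitz and Feder (2011). To leading order, the total cost of locating the point does not depend on the observation used. So all observations have nearly the same cost per unit of information. Step 6 carries out this argument. Steps 1--5 derive the regularity it needs, and Steps 7--9 treat the tails.

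\begin{proof}
KL satisfies (P0) trivially, (P1) by the chain rule, and (P2$_1$) by a change of variables. It remains to prove \eqref{sandwich}.

\medskip\noindent\emph{Step 1: continuity in the ratio norm.}
Let $\mu\lesssim\nu$ and $F=D(\cdot\|\nu)$. The weights $u\asymp\mu$ form an open cone in the Banach space of continuous functions with finite norm $\|u/\mu\|_\infty$. We claim that $F$ is locally Lipschitz on this cone.

We use the standard convex series argument (Jameson, 1972). By (P0) and Baire's theorem, some set $\{F\le N\}$ is dense in an open ball $U$ of the cone. Given $z_0\in U$, choose successively $u_j\in U$ with $F(u_j)\le N$, so close to $z_{j-1}$ that $z_j=2z_{j-1}-u_j\in U$. Then $z_0=\sum_{j\ge1}2^{-j}u_j$, and \eqref{chain} gives $F(z_0)\le N$. A finite convex function on an open convex set that is bounded above on one ball is locally Lipschitz everywhere. This proves the claim.

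\medskip\noindent\emph{Step 2: from gaps to discrepancies.}
Call $c\ge0$ \emph{admissible} on a convex set $\mathcal E$ of weights if
\[
(c/K)\,I(u,v)\le J(u,v)\le Kc\,I(u,v)\qquad(u,v\in\mathcal E).
\]
The admissible constants form a compact set whenever $\mathcal E$ contains two nonproportional weights. Suppose that $u\lesssim\nu$ for all $u\in\mathcal E$, and put $F=D(\cdot\|\nu)$ and $H=\KL(\cdot\|\nu)$. By \eqref{chain},
\[
J(u,v)=F(u)+F(v)-2F\bigl(\tfrac{u+v}2\bigr),
\]
and likewise for $I$ and $H$. Both $F$ and $H$ are continuous inside segments, so admissibility is equivalent to the following statement:
\begin{equation}\label{conv}
F-(c/K)H\quad\text{and}\quad KcH-F\quad\text{are convex on }\mathcal E .
\end{equation}

Let $\rho\asymp\sigma$. We claim that \eqref{sandwich} holds for this pair if $c$ is admissible on a segment $\{\sigma+t(\rho-\sigma):-\eta\le t\le1\}$ with $\eta>0$. Take $\nu=\sigma$ and regard $F,H$ as functions of $t$. The convex functions $F$ and $KcH-F$ have a sum that is differentiable at $0$, so $F$ is differentiable at $0$. Both $F$ and $H$ attain the minimum value $0$ there. Hence the two functions in \eqref{conv} vanish at $0$ together with their derivatives, and they are nonnegative at $t=1$.

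\medskip
In Steps 3--7 we fix a smooth $\nu\in\cD$ and use (T2) to assume that the state space is $\Omega$ and $\nu=1$. Thus $F=D(\cdot\|1)\ge0$ and $F(1)=0$. Fix $\beta\in C_c^\infty(\Omega)$ with $0\le\beta<2$ and $\int\beta=1$, and an open cube $Q$ with closure in $\Omega$. Constants $C$ may depend on $D$, $K$, $n$, $\nu$ and $Q$.

\medskip\noindent\emph{Step 3: perturbations of small mass have small gap.}
Let $\gamma=1/(2n+4)$. We show that there is $\varepsilon\in(0,1)$ with
\begin{equation}\label{small}
J(v+h,v-h)\le C\|h\|_1^\gamma
\qquad\text{for }v\in\cS(Q),\ h\in C_c^\infty(Q),\ |h|\le\varepsilon v .
\end{equation}
By (T1) and (P2$_K$) we may take $v=1$. Choose $r\in(0,1/4]$ such that $F$ is Lipschitz on $\{\|u-1\|_\infty\le2r\}$. Put
\begin{align*}
\Delta(f)&=J(1+f,1-f)=F(1+f)+F(1-f),\\
M(s)&=\sup\{F(1+g):g\in C_c^\infty(\Omega),\ \|g\|_\infty\le r,\ |\supp g|\le s\}.
\end{align*}
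Then $\Delta$ is convex and Lipschitz on $\{\|f\|_\infty\le 2r\}$, and $M$ is bounded. Let $f\in C_c^\infty(Q)$ satisfy $\|f\|_\infty\le r$ and $p=|\supp f|>0$. We bound $\Delta(f)$ by an increment of $M$.

Let $s>0$ be small, put $\delta=s^{1/(n+1)}$, and let $g$ be a competitor for $M(s)$. By (T1), there is a diffeomorphism $T$ with $T_\#1=1+g-\beta\int g\le2$. Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $Q$. For $a\in[0,\delta]^n$, the map $T_a(x)=T(x+\chi(x)a)$ is a diffeomorphism of $\Omega$. Push-forward by $T$ preserves bounds on ratios of densities, so
\[
v_a:=(T_a)_\#1=1+g+O(\delta)
\]
in the sup norm, uniformly in $g$ and $a$. In particular $v_a\ge1/2$ for small $s$.

Choose $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$, $\psi=1$ on $\supp g$, and $\int\psi\le2s$. Put $f_a=f\cdot(1-\psi\circ T_a)$. For $a$ uniform on $[0,\delta]^n$ and $x\in Q$,
\[
\E_a\,\psi(T_a(x))\le\delta^{-n}\int\psi\circ T=\delta^{-n}\int\psi\,T_\#1\le4\delta .
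\]
Thus $\|\E_af_a-f\|_\infty\le4\delta$. By Jensen's inequality, $\Delta(f_a)\ge\Delta(f)-C\delta$ for some $a$.

For this $a$ let $k=f_a\circ T_a^{-1}$. Then $gk=0$, and $|\supp k|\le2p$ because $v_a\ge1/2$. So $g\pm k$ are competitors for $M(s+2p)$. Moreover
\[
(T_a)_\#(1\pm f_a)=v_a(1\pm k)=1+g\pm k+O(\delta).
\]
Property (P2$_K$) and the Lipschitz bound give
\[
\Delta(f_a)\le K\bigl[F(1+g+k)+F(1+g-k)-2F(1+g)\bigr]+C\delta .
\]
Letting $F(1+g)$ approach $M(s)$, we obtain, for all $s$ below a threshold independent of $f$,
\[
\Delta(f)\le2K\,[M(s+2p)-M(s)]+Cs^{1/(n+1)} .
\]
For small $p$, average this over $s=2jp$ with $1\le j\le m=\lceil p^{-1/(n+2)}\rceil$. The increments of $M$ telescope, so
\[
\Delta(f)\le C/m+C(mp)^{1/(n+1)}\le Cp^{1/(n+2)} .
\]
For the remaining $p$ the final bound holds because $\Delta$ is bounded.

Now take $\varepsilon=r/2$, let $h$ be as in \eqref{small}, and put $\theta=\|h\|_1^{1/2}$. A smooth cutoff in the values of $h$ gives $h=h_1+h_2$ with $|h_i|\le|h|$, $|h_1|\le2\theta$ and $\supp h_2\subseteq\{|h|\ge\theta\}$. The last set has measure at most $\theta$. Hence
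\[
\Delta(h)\le\tfrac12\Delta(2h_1)+\tfrac12\Delta(2h_2)\le C\theta+C\theta^{1/(n+2)},
\]
which proves \eqref{small}.

\medskip\noindent\emph{Step 4: extension to bounded measurable densities.}
In Steps 4--6 we restrict the elements of $\cS(Q)$ to $Q$ and rescale $Q$ to the unit cube, keeping the values of $F$. Let $\cB$ be the set of bounded measurable probability densities on $Q$, which may have zeros. We show that the restriction of $F$ to $\cS(Q)$ extends to a convex function $\hat F$ on $\cB$ that is continuous under uniformly bounded $L^1$ convergence. We also show that, for a constant $B$,
\begin{equation}\label{binary}
(1-t)\hat F(u_0)+t\hat F(u_1)-\hat F((1-t)u_0+tu_1)\le Bt^\gamma\qquad(u_0,u_1\in\cB,\ 0\le t\le1).
\end{equation}

First let $u_0,u_1\in\cS(Q)$, $u_t=(1-t)u_0+tu_1$ and $\phi(t)=F(u_t)$. The function $\phi$ is convex and continuous on $[0,1]$, so $\phi''$ is a positive measure on $(0,1)$. For $0<t\le1/2$ we have $u_t\ge t|u_1-u_0|$. Applying \eqref{small} with $v=u_t$ and $h=\varepsilon t(u_1-u_0)$ gives
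\[
\tfrac{\varepsilon t}2\,\phi''\bigl([(1-\tfrac\varepsilon2)t,t]\bigr)\le\phi(t+\varepsilon t)+\phi(t-\varepsilon t)-2\phi(t)\le Ct^\gamma .
\]
The symmetric bound holds near $1$. With $t_j=\frac12(1-\frac\varepsilon2)^j$, it follows for every $t\in[0,1]$ that
\begin{align*}
(1-t)\phi(0)+t\phi(1)-\phi(t)&=\int\min\{s(1-t),t(1-s)\}\,\phi''(ds)\\
&\le C\sum_{j\ge0}\min\{t_j,t\}\,t_j^{\gamma-1}+Ct\sum_{j\ge0}t_j^\gamma\le Bt^\gamma .
\end{align*}
This is \eqref{binary} on $\cS(Q)$. Apply it with $u_0=1$, $u_1=w$ and $t=\varepsilon/\|w\|_\infty$. Since $F(u_t)\le\Delta(t(w-1))\le Ct^\gamma$, we get
\begin{equation}\label{growth}
0\le F(w)\le C\|w\|_\infty^{1-\gamma}\qquad(w\in\cS(Q)).
\end{equation}

Continuity now follows by the mixing device of Alicki and Fannes (2004). Let $u,u'\in\cS(Q)$ be bounded by $R$, with $\theta=2\|u-u'\|_1\in(0,1/2]$. Choose $b,b'\in C_c^\infty(Q)$ with
\[
|u-u'|/\theta\le b\le R/\theta+1,\qquad0\le b'<1,\qquad\textstyle\int b'=\int b<1 .
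\]
Then $w=1+b-b'$ and $w'=w+\frac{1-\theta}\theta(u-u')$ belong to $\cS(Q)$ and are bounded by $4R/\theta$. They satisfy $(1-\theta)u+\theta w=(1-\theta)u'+\theta w'$. Applying \eqref{binary} to both mixtures and using \eqref{growth} gives
\[
|F(u)-F(u')|\le C_R\|u-u'\|_1^\gamma .
\]
By (T4), the extension $\hat F$ exists and has the stated properties. By continuity, the gap $\hat J(u,u')=\hat F(u)+\hat F(u')-2\hat F(\frac{u+u'}2)$ changes by at most a factor $K$ under diffeomorphisms compactly supported in $Q$.

\medskip\noindent\emph{Step 5: moving an observation to another density.}
Fix distinct positive $u_+,u_-\in\cB$ that are constant on the cells $Q_1,\dots,Q_m$ of a grid. If $n=1$, number the cells from left to right. Write
\[
v=\tfrac12(u_++u_-),\qquad u_\pm=v(1\pm f),\qquad f=\sum_if_i1_{Q_i},\qquad\pi_i=\int_{Q_i}v .
\]
Then $|f_i|<1$ and $\sum_i\pi_if_i=0$. Given $w\in\cB$, cut $Q$ along the first coordinate into consecutive slabs $A_1,\dots,A_m$ of $w$-masses $\pi_1,\dots,\pi_m$. Define $w_\pm\in\cB$ by $w_\pm=w(1\pm f_i)$ on $A_i$. We claim that
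\begin{equation}\label{move}
K^{-1}\hat J(u_+,u_-)\le\hat J(w_+,w_-)\le K\hat J(u_+,u_-).
\end{equation}

Take $v_k\to v$ and $w_k\to w$ as in (T4). Let $A_i^k$ be consecutive slabs of $w_k$-masses $\int_{Q_i}v_k$, and put $f^k=\sum_if_i1_{A_i^k}$. By (T1), $v_k=R_\#1$ and $w_k=R'_\#1$ for compactly supported diffeomorphisms $R,R'$. The functions $f\circ R$ and $f^k\circ R'$ have the same distribution. If $n=1$ they are equal almost everywhere, because $R$ and $R'$ are increasing, and we let $S$ be the identity. If $n\ge2$ we take $S$ from (T3). In both cases we obtain $T_k=R'\circ S\circ R^{-1}$ with
\[
(T_k)_\#v_k=w_k,\qquad\int|f^k\circ T_k-f|\,v_k\le1/k .
\]
The densities $(T_k)_\#u_\pm=w_k\cdot(u_\pm/v_k)\circ T_k^{-1}$ are uniformly bounded, and
\[
\|(T_k)_\#u_\pm-w_k(1\pm f^k)\|_1=\|u_\pm-v_k(1\pm f^k\circ T_k)\|_1\to0 .
\]
The $w$-mass of $A_1^k\cup\dots\cup A_i^k$ tends to $\pi_1+\dots+\pi_i$, so the $w$-mass of $A_i^k\triangle A_i$ tends to $0$. Hence $(T_k)_\#u_\pm\to w_\pm$ in $L^1$, and Step 4 gives \eqref{move}.

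\medskip\noindent\emph{Step 6: posterior matching.}
We show that some constant is admissible on $\cS(Q)$. Let $X$ be uniform on $Q$, with first coordinate $U$. For a random variable $Y$ with finitely many values, let $p_Y\in\cB$ be the conditional density of $X$ given $Y$. Put
\[
\Phi(Y)=\E\,\hat F(p_Y),\qquad\Psi(Y)=\E\int p_Y\log p_Y .
\]
Suppose that, given $Y$, a second variable $Y'$ has at most $N_Y$ possible values. Disclosing it one binary digit at a time, and using convexity and \eqref{binary}, gives
\begin{equation}\label{bits}
0\le\E[\hat F(p_{Y,Y'})\mid Y]-\hat F(p_Y)\le B\lceil\log_2N_Y\rceil .
\end{equation}
The mutual information $\Psi$ obeys the corresponding bound with $B=1$. Divide $(0,1)$ into $N$ equal intervals, and let $W_N$ be the one containing $U$. Define
\[
c=\limsup_{N\to\infty}\frac{\Phi(W_N)}{\log N}.
\]
By \eqref{bits}, $0\le c<\infty$. For a pair $u_\pm$ as in Step 5, put
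\[
\alpha=\tfrac12\hat J(u_+,u_-),\qquad
\iota=\tfrac12\sum_i\pi_i\bigl[(1+f_i)\log(1+f_i)+(1-f_i)\log(1-f_i)\bigr]>0 .
\]
We prove that
\begin{equation}\label{rate}
\alpha/K\le c\,\iota\le K\alpha .
\end{equation}

A \emph{round} is the following observation. Let $w$ be the current conditional density of $X$, and form the slabs $A_i$ of Step 5. If $X\in A_i$, disclose a fresh random sign, equal to $\pm$ with probability $(1\pm f_i)/2$. The new conditional density is $w_+$ or $w_-$, each with probability $1/2$. By \eqref{move}, a round increases $\Phi$ by an amount in $[\alpha/K,K\alpha]$. It increases $\Psi$ by exactly $\iota$.

Fix $L\ge1$ and put $b_L=\lceil\log_2(mL)\rceil$. A \emph{block} starts from a density that is uniform on a slab. It consists of $L$ rounds, whose cuts divide that slab into at most $mL$ pieces, followed by the disclosure of the piece containing $X$. The conditional density after the rounds is constant on each piece. So the block ends with a density that is again uniform on a slab.

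Let $Y_k$ be the record of $k$ successive blocks, and let $E_k\subseteq(0,1)$ be the resulting interval for $U$. Then $Y_k$ has at most $(2^LmL)^k$ values, and
\begin{equation}\label{blocks}
L\alpha/K\le\Phi(Y_k)/k\le LK\alpha+Bb_L .
\end{equation}
The rule defining a block commutes with increasing affine maps of the first coordinate. Hence $-\log|E_k|$ is a sum of $k$ independent, identically distributed, bounded variables. Their mean is
\[
\mu_L=-\E\log|E_1|=\Psi(Y_1)\in[L\iota,\,L\iota+b_L].
\]

For large $N$, let $k$ be the largest integer with $k\mu_L+k^{2/3}\le\log N$. Then $Z=\log(N|E_k|)$ has mean $k^{2/3}+O(1)$ and variance $O(k)$. So $\E|Z|=o(k)$, and $Z\to\infty$ in probability. Given $Y_k$, the variable $W_N$ has at most $e^Z+2$ values. By \eqref{bits},
\[
0\le\Phi(Y_k,W_N)-\Phi(Y_k)=o(k).
\]
Next let $V$ be the indicator of the event $W_N\not\subseteq E_k$. Since $U$ is uniform on $E_k$ given $Y_k$,
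\[
\Pr(V=1)\le\E\min\{1,2e^{-Z}\}\to0 .
\]
Starting from $W_N$, disclose first $V$ and then $Y_k$. The first disclosure increases $\Phi$ by at most $B$. On $\{V=0\}$ the second changes nothing, because the conditional density is uniform on the slab over $W_N$ for every compatible value of $Y_k$. On $\{V=1\}$ it contributes $O(k)$, by \eqref{bits}. As $V$ is a function of $(Y_k,W_N)$, we conclude that
\[
0\le\Phi(Y_k,W_N)-\Phi(W_N)\le B+O(k)\Pr(V=1)=o(k).
\]
Thus $\Phi(W_N)=\Phi(Y_k)+o(k)$, while $\log N=k\mu_L+o(k)$. By \eqref{blocks},
\[
L\alpha/K\le c\,\mu_L\le LK\alpha+Bb_L .
\]
Dividing by $L$ and letting $L\to\infty$ proves \eqref{rate}.

The constant $c$ does not depend on $u_\pm$. Every pair in $\cS(Q)$ is the uniform limit of its averages over finer and finer grids. Along these averages, $2\alpha$ tends to the gap $J$ of the pair, and $2\iota$ tends to $I/|Q|$, where $|Q|$ is the volume before rescaling. Hence $c/|Q|$ is admissible on $\cS(Q)$.

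\medskip\noindent\emph{Step 7: comparable densities.}
As $Q$ increases to $\Omega$, the nonempty compact sets of admissible constants decrease. So some constant, again called $c$, is admissible on $\cS(\Omega)$. By Step 2, \eqref{sandwich} holds on $\cS(\Omega)$. We show that $c$ is admissible on the cone $\cC=\{u:u\asymp1\}$.

For $v\in\cC$, the function $\ell_v=F-D(\cdot\|v)$ is additive and homogeneous on $\cC$, by \eqref{chain}. It satisfies $\ell_v\le F$ and $\ell_v(v)=F(v)$. By Step 1 it extends to a bounded linear functional on the space $C_b(\Omega)$ of bounded continuous functions. On $C_c(\Omega)$ it is given by a finite signed measure $\lambda_v$. We claim that this representation holds on all of $C_b(\Omega)$.

It suffices to treat smooth $f$ with $0\le f\le1$. Use a partition of unity to write $f=\sum_{j\ge0}f_j$ with $0\le f_j\in C_c^\infty(\Omega)$ and $\int f_j\le4^{-j}$. For $j\ge1$ put $u_j=2^{-j}+f_j-\beta\int f_j$. Then $2^ju_j\in\cS(\Omega)$, so
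\[
F(u_j)\le Kc\,2^{-j}\log(1+2^j).
\]
The sum $u=\sum_{j\ge1}u_j$ lies in $\cC$, and $J(u_1,u_2,\dots)\le\sum_jF(u_j)<\infty$. We may therefore subtract \eqref{chain} with second argument $v$ from \eqref{chain} with second argument $1$. This gives $\ell_v(u)=\sum_j\ell_v(u_j)$. Hence $\ell_v(f)=\sum_{j\ge0}\ell_v(f_j)=\int f\,d\lambda_v$, as claimed.

Now let $u\in\cC$ have mass one, and take $u_k\to u$ as in (T4). By dominated convergence,
\begin{gather*}
F(u)=\ell_u(u)=\lim_k\ell_u(u_k)\le\liminf_kF(u_k),\\
F(u)\ge\ell_{u_k}(u)=\lim_j\ell_{u_k}(u_j)\ge\limsup_jF(u_j)-Kc\KL(u\|u_k).
\end{gather*}
Since $\KL(u\|u_k)\to0$, we get $F(u_k)\to F(u)$. So \eqref{conv} passes to the densities in $\cC$, and by homogeneity to all of $\cC$.

Every density in $\cD$ is comparable to a smooth one. Returning to $\R^n$, we have shown that for each $\nu\in\cD$ some constant is admissible on $\{u:u\asymp\nu\}$.

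\medskip\noindent\emph{Step 8: dominated densities.}
Given $\nu\in\cD$, take such a constant $c$, and put $F=D(\cdot\|\nu)$ and $H=\KL(\cdot\|\nu)$. For $u\lesssim\nu$, the quantity $F(u+t\nu)$ is nonincreasing in $t\ge0$, because $F$ is subadditive and $F(\nu)=0$. Define
\[
F^\circ(u)=\lim_{t\downarrow0}F(u+t\nu),\qquad
\Gamma(u,\nu)=F(u)-F^\circ(u)=\lim_{t\downarrow0}J(u,t\nu)\in[0,\infty).
\]
We show that $\Gamma=0$. Note that $\Gamma$ is homogeneous in $u$, and that a diffeomorphism changes it by at most a factor $K$.

Since $H(u+t\nu)\to H(u)$, statement \eqref{conv} holds on $\{u:u\lesssim\nu\}$ with $F^\circ$ in place of $F$. On a closed segment, the convex functions $F^\circ$ and $KcH-F^\circ$ are upper semicontinuous and $H$ is continuous. So $F^\circ$ is continuous on closed segments. For densities $\rho\lesssim\sigma\lesssim\nu$, let $t\downarrow0$ in $J(\rho,t\sigma)=F(\rho)+tF(\sigma)-F(\rho+t\sigma)$. This gives
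\begin{equation}\label{defect}
\Gamma(\rho,\nu)=\Gamma(\rho,\sigma)+\lim_{t\downarrow0}\Gamma(\rho+t\sigma,\nu).
\end{equation}
In particular, $\Gamma(\rho,\cdot)$ is nondecreasing for $\lesssim$. Every sequence of densities has a smooth upper bound, so $\Gamma(\rho,\cdot)$ attains its supremum at some smooth density $\sigma\gtrsim\rho$.

Suppose that $\rho$ is smooth, and put $\rho_k=(k\rho+\sigma)/(k+1)$. By (T2), $\rho_k=(T_k)_\#\rho$ for some diffeomorphism $T_k$. Choose $\nu$ dominating $\sigma$ and every $(T_k)_\#\sigma$. By the maximality of $\sigma$ and \eqref{defect}, $\Gamma(\rho_k,\nu)\to0$. On the other hand,
\[
\Gamma(\rho,\sigma)\le K\,\Gamma(\rho_k,(T_k)_\#\sigma)\le K\,\Gamma(\rho_k,\nu).
\]
So $\Gamma(\rho,\cdot)=0$ for every smooth $\rho$.

For general $\rho\lesssim\nu$, Step 1 shows that $F$ is continuous on $\{u:u\asymp\rho\}$. So is $F^\circ$, since it is convex and $0\le F^\circ\le F$. The two functions agree on the smooth elements of this cone, which are dense. Hence $\Gamma(\rho,\nu)=0$.

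\medskip\noindent\emph{Step 9: all pairs.}
By Step 8, for each $\nu$ the constants admissible on $\{u:u\lesssim\nu\}$ form a nonempty compact set. These sets have the finite intersection property, since finitely many densities have an upper bound. So a single $c$ is admissible on the set of all weights.

For $\rho,\sigma\in\cD$ and $t>0$, \eqref{chain} gives
\[
tD(\rho\|\sigma)\ge J(t\rho,\sigma)\ge\frac cKI(t\rho,\sigma)\ge\frac cK\,t\KL(\rho\|\sigma+t\rho).
\]
Divide by $t$ and let $t\downarrow0$. Monotone convergence yields the lower bound in \eqref{sandwich}.

The upper bound holds for $\rho\asymp\sigma$ by Step 2, and then for $\rho\lesssim\sigma$ because $\Gamma(\rho,\sigma)=0$. For an arbitrary pair, the weights $\rho^{(R)}=R\rho\sigma/(\rho+R\sigma)\lesssim\sigma$ increase strictly to $\rho$ as $R\to\infty$. Given $\eta>0$, choose $R_0<R_1<\cdots$ with $\|\rho-\rho^{(R_j)}\|_1\le\eta2^{-j}$. Put $u_0=\rho^{(R_0)}$, $u_j=\rho^{(R_j)}-\rho^{(R_{j-1})}$ and $p_j=\|u_j\|_1$. Then
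\[
D(\rho\|\sigma)\le\sum_jD(u_j\|\sigma)\le Kc\sum_j\KL(u_j\|\sigma)
\le Kc\Bigl(\KL(\rho\|\sigma)+\sum_jp_j\log\frac1{p_j}\Bigr).
\]
The last sum tends to $0$ with $\eta$. This proves \eqref{sandwich}.
\end{proof}

\begin{remark}[Significance]
(i) The separable theorem of Zhang et al.\ (2026) can be recovered without assuming (P0). For a separable invariant loss, the dilation argument in their proof makes $\delta$ homogeneous of degree one, so $D$ is finite on comparable pairs. Steps 1--7 need no other finiteness. They give $D=c\KL$ on a class of comparable densities, which forces $\delta(r,s)=cr\log(r/s)$ up to a multiple of $r-s$.
(ii) The theorem includes $n=1$, where the Hessian argument based on Bauer et al.\ (2016) is unavailable even for smooth $D$.
(iii) A nonzero bounded consistent discrepancy, such as a squared maximum mean discrepancy with a bounded kernel, cannot satisfy \eqref{sandwich}. It therefore has unbounded distortion.
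\end{remark}

\subsection{Sharpness}

One might expect distortion $K$ to confine $D/\KL$ to an interval whose endpoints have ratio $K$, as it does for the spatially weighted loss. For nonseparable losses, the full ratio $K^2$ in \eqref{sandwich} is needed.

\begin{theorem}[The ratio $K^2$ is optimal]\label{thm:sharp}
Let $n\ge1$ and $1<\kappa<K$. There is a discrepancy $D$ satisfying \textup{(P0)}, \textup{(P1)} and \textup{(P2$_K$)} with
\[
\inf\frac{D(\rho\|\sigma)}{\KL(\rho\|\sigma)}=\frac1\kappa,\qquad
\sup\frac{D(\rho\|\sigma)}{\KL(\rho\|\sigma)}=\kappa ,
\]
where both extrema are over pairs with $0<\KL(\rho\|\sigma)<\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: construction.}
Choose $\theta\in(0,1/4]$ with $\kappa+3\kappa^2\sqrt\theta\le K$. Put
\[
\omega=(\kappa-1)1_{(0,\theta)}-(1-1/\kappa)1_{(1/3,2/3)},
\]
and let $\varphi$ be a second antiderivative of $\omega(t)/(t(1-t))$. It is bounded and $C^1$ on $(0,1)$. For a set $A$ such that $A$ and its complement have positive measure, write $\rho(A)=\int_A\rho$ and define
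\[
D_A(\rho\|\sigma)=\KL(\rho\|\sigma)+\varphi(\rho(A))-\varphi(\sigma(A))-\varphi'(\sigma(A))\bigl(\rho(A)-\sigma(A)\bigr).
\]
We take $D=D_A$ with $A=\{x_1>0\}$.

For $\rho\ne\sigma$ and $0<s<1$, let $\sigma_s=\sigma+s(\rho-\sigma)$. The function $(\rho-\sigma)/\sigma_s$ is bounded and has mean zero under $\sigma_s$. Let $V_s$ be its variance and $r_A$ its correlation with $1_A$, both under $\sigma_s$. Taylor's formula gives
\[
\KL(\rho\|\sigma)=\int_0^1(1-s)V_s\,ds,\qquad
D_A(\rho\|\sigma)=\int_0^1(1-s)V_s\,m_A\,ds,
\]
where $m_A=1+\omega(\sigma_s(A))\,r_A^2\in[1/\kappa,\kappa]$. Hence $\kappa^{-1}\KL\le D\le\kappa\KL$, so $D$ is a discrepancy satisfying (P0). It satisfies (P1) because the term added to KL is a bounded function of $\rho$ alone plus an affine function of $\rho(A)$.

\emph{Step 2: distortion.}
We have $D_A(T_\#\rho\|T_\#\sigma)=D_{A'}(\rho\|\sigma)$ with $A'=T^{-1}(A)$. So it suffices to show that $m_{A'}\le Km_A$ for each $s$. This is clear unless $m_A<1<m_{A'}$. In that case $\sigma_s(A')<\theta$ and $1/3<\sigma_s(A)<2/3$. The covariance of $1_A$ and $1_{A'}$ is at most $\sigma_s(A')$ in absolute value, so their correlation is at most $3\sqrt\theta$ in absolute value. The sum $r_A^2+r_{A'}^2$ is at most the largest eigenvalue of their correlation matrix, and hence at most $1+3\sqrt\theta$. Therefore
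\[
m_{A'}\le1+(\kappa-1)(1+3\sqrt\theta-r_A^2)=\kappa m_A+3(\kappa-1)\sqrt\theta\le(\kappa+3\kappa^2\sqrt\theta)\,m_A\le Km_A .
\]

\emph{Step 3: the extreme ratios.}
Take $a\ne b$ in $(0,1)$ and $\sigma\in\cD$ with $\sigma(A)=a$. Choose $\rho_k\in\cD$ such that $\rho_k/\sigma$ converges boundedly, almost everywhere, to $\frac ba1_A+\frac{1-b}{1-a}1_{A^c}$. Then $\KL(\rho_k\|\sigma)$ tends to $d=b\log\frac ba+(1-b)\log\frac{1-b}{1-a}>0$. If $\omega$ is constant between $a$ and $b$, then $D(\rho_k\|\sigma)\to(1+\omega)d$. Taking $a,b$ in $(0,\theta)$ gives the ratio $\kappa$, and taking them in $(1/3,2/3)$ gives $1/\kappa$.
\end{proof}

\begin{remark}[Why finiteness and the domain matter]
(i) Some finiteness assumption is needed. The discrepancy equal to $\infty$ off the diagonal satisfies (P1) and (P2$_1$).

(ii) Theorem~\ref{thm:main} becomes false, even for $K=1$, if $\cD$ is replaced by all positive measurable densities. Put $e(\rho)=0$ if there is a finite chain $\rho=\rho_0,\dots,\rho_k$ with $\rho_k\in\cD$ and every $\KL(\rho_{i-1}\|\rho_i)$ finite. Put $e(\rho)=1$ otherwise. Then $e$ is invariant under diffeomorphisms, and $e(\rho)\le e(\sigma)$ whenever $\KL(\rho\|\sigma)<\infty$. So
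\[
D(\rho\|\sigma)=\KL(\rho\|\sigma)+e(\sigma)-e(\rho)
\]
is nonnegative, satisfies (P0), (P1) and (P2$_1$), and equals KL on $\cD$. The inequality $\rho(A)\log(1/\sigma(A))\le\KL(\rho\|\sigma)+\log2$ shows that a density with $e=0$ gives the ball $\{|x|<r\}$ mass $O(1/\log\cdots\log(1/r))$ as $r\to0$, for some number of logarithms. Let $\zeta$ be a density for which this mass decays more slowly than all these rates. For $\rho\in\cD$ and $\sigma=(\rho+\zeta)/2$, we get $D(\rho\|\sigma)=\KL(\rho\|\sigma)+1<\infty$.
\end{remark}

\subsection{Connections with Operator Matching}

In operator matching, a model density $\sigma_\theta=\mathcal P_\tau^\theta\rho_t$ is fitted to conditional densities $\rho_j$ whose mixture is the target $\rho_{t+\tau}$. Theorem~\ref{thm:main} shows that every nonzero consistent loss of bounded distortion behaves like KL for this purpose, even when the model is misspecified.

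\begin{corollary}[Training and propagation]
Let $D\ne0$ satisfy \textup{(P0)}, \textup{(P1)} and \textup{(P2$_K$)}.

\textup{(i)} Let $\rho_{t+\tau}=\sum_jp_j\rho_j$, with all densities in $\cD$. Suppose that $\hat\theta$ minimizes $\sum_jp_jD(\rho_j\|\sigma_\theta)$ over a family $\{\sigma_\theta\}\subseteq\cD$, and that the minimum is finite. Then
\[
\KL(\rho_{t+\tau}\|\sigma_{\hat\theta})\le K^2\inf_\theta\KL(\rho_{t+\tau}\|\sigma_\theta).
\]

\textup{(ii)} Every Markov operator $\mathcal P$ that maps $\cD$ into itself satisfies $D(\mathcal P\rho\|\mathcal P\sigma)\le K^2D(\rho\|\sigma)$.
\end{corollary}

\begin{proof}
Since $D\ne0$, the constant $c$ in \eqref{sandwich} is positive. In (i), the constant in (P1) is finite, so $\hat\theta$ also minimizes $D(\rho_{t+\tau}\|\sigma_\theta)$. Apply the lower bound in \eqref{sandwich} at $\hat\theta$ and the upper bound at $\theta$. For (ii), combine \eqref{sandwich} with the data processing inequality for KL.
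\end{proof}

\section{Conclusions}\label{concl}

For discrepancies between positive continuous densities that are finite at bounded ratios, consistency and coordinate invariance determine KL up to scale. No assumption on the form or regularity of the loss is needed. The characterization is stable: distortion $K$ places the loss within a factor $K$ of a multiple of KL, and this factor is optimal.

Two questions remain open. Our proof uses countable mixtures in Steps 1, 7 and 9, and we do not know whether finite mixtures suffice. We also do not know which smaller groups of coordinate changes force the same conclusion.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item Alicki, R. and Fannes, M. (2004). Continuity of quantum conditional information. \emph{J. Phys. A}, 37, L55--L57.
\item Amari, S. (2009). $\alpha$-divergence is unique, belonging to both $f$-divergence and Bregman divergence classes. \emph{IEEE Trans. Inf. Theory}, 55, 4925--4931.
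\item Banerjee, A., Guo, X., and Wang, H. (2005). On the optimality of conditional expectation as a Bregman predictor. \emph{IEEE Trans. Inf. Theory}, 51, 2664--2669.
\item Bauer, M., Bruveris, M., and Michor, P.W. (2016). Uniqueness of the Fisher--Rao metric on the space of smooth densities. \emph{Bull. London Math. Soc.}, 48, 499--506.
\item Brenier, Y. and Gangbo, W. (2003). $L^p$ approximation of maps by diffeomorphisms. \emph{Calc. Var. Partial Differential Equations}, 16, 147--164.
\item Caplin, A., Dean, M., and Leahy, J. (2022). Rationally inattentive behavior: Characterizing and generalizing Shannon entropy. \emph{J. Political Economy}, 130, 1676--1715.
\item Chodrow, P.S. (2025). Equivalence of informations characterizes Bregman divergences. arXiv:2501.02104.
\item Csisz\'ar, I. (1991). Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. \emph{Ann. Statist.}, 19, 2032--2066.
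\item Greene, R.E. and Shiohama, K. (1979). Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. \emph{Trans. Amer. Math. Soc.}, 255, 403--414.
\item Harremo\"es, P. (2017). Divergence and sufficiency for convex optimization. arXiv:1701.01010.
\item Holderrieth, P. et al. (2024). Generator matching: Generative modeling with arbitrary Markov processes. arXiv:2410.20587.
\item Horstein, M. (1963). Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inf. Theory}, 9, 136--143.
\item Jameson, G.J.O. (1972). Convex series. \emph{Proc. Cambridge Philos. Soc.}, 72, 37--47.
\item Jiao, J., Courtade, T.A., No, A., Venkat, K., and Weissman, T. (2014). Information measures: The curious case of the binary alphabet. \emph{IEEE Trans. Inf. Theory}, 60, 7616--7626.
\item Lipman, Y., Chen, R.T.Q., Ben-Hamu, H., Nickel, M., and Le, M. (2022). Flow matching for generative modeling. arXiv:2210.02747.
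\item Moser, J. (1965). On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120, 286--294.
\item Ovcharov, E.Y. (2015). Proper scoring rules and Bregman divergences. arXiv:1502.01178.
\item Painsky, A. and Wornell, G.W. (2018). Bregman divergence bounds and universality properties of the logarithmic loss. arXiv:1810.07014.
\item Shayevitz, O. and Feder, M. (2011). Optimal feedback communication via posterior matching. \emph{IEEE Trans. Inf. Theory}, 57, 1186--1222.
\item Tr\'esor, R., van de Laar, T., and de Vries, B. (2026). Reformulation invariance and the axiomatic foundations of inference. arXiv:2606.21551.
\item Zhang, S., Wu, W., Oh, J., Chen, J., and Qian, X. (2026). Perron--Frobenius operator matching for generative modeling. arXiv:2606.17465.
\end{list}

\end{document}
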